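# On the decay of Error Reduction steps for phase retrieval from nonnegative amplitudes: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Error Reduction method for phase retrieval with an injective measurement matrix and nonnegative, possibly noisy, amplitude data. Melnyk proved that the amplitude-based squared loss never increases, that the steps tend to zero, and that the smallest of the first $T$ squared step lengths is $\mathcal O(1/T)$. We derive this theorem, with the same constant, from the normal equations and one expansion of the loss, adapting de Leeuw's argument for multidimensional scaling. The proof uses no derivatives, smoothing or nearest points of a nonconvex set, and vanishing coefficients need no separate treatment. We also show that nonnegativity of the data, which is implicit in the original proof, cannot be dropped.

## 1 Introduction

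In phase retrieval, a vector $x\in\mathbb C^d$ has to be recovered from the data

$$y_k=|(Ax)_k|+n_k,\qquad k=1,\dots,m, \tag{1}$$

where $A\in\mathbb C^{m\times d}$ is known and $n\in\mathbb R^m$ is noise. The fit of a candidate $z\in\mathbb C^d$ is measured by the amplitude-based squared loss

$$\mathcal L_2(z)=\sum_{k=1}^m\big(|(Az)_k|-y_k\big)^2. \tag{2}$$

A classical method for this problem is Error Reduction (ER), which goes back to Gerchberg and Saxton [1]. Monotonicity of its error was shown by Fienup [2] for Fourier measurements and by Griffin and Lim [3] for short-time Fourier measurements. Later works studied it as a majorization-minimization method [4, 5] and as an alternating projection method [6, 7].

For injective $A$ and nonnegative $y$, Melnyk [8, Theorem 3] obtained an explicit rate for the steps of ER. His proof rewrites ER as a scaled gradient method, smooths the loss, applies Taylor's formula in Wirtinger calculus with a Hessian estimate from [9], and then removes the smoothing. The shortest related argument for ER that we know is that of Nenov, Nguyen, Balazs and Boţ [7, Corollary V.9(i)]. It combines the Pythagorean theorem with a description of the nearest points of the set of vectors with amplitudes $y$. It treats vanishing coefficients differently from [8], and an additional correction is needed before it yields the theorem of [8].

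In this paper we prove that theorem directly from the definition of the iteration. Compared with [8], all of the calculus is removed, including the imported Hessian estimate. The gain over the projection argument is smaller: we need neither the nearest-point description nor the correction. The mechanism is borrowed from de Leeuw's analysis of the SMACOF algorithm in multidimensional scaling [10, 11], which expands the loss and bounds its cross term by a linear function. It can also be viewed as an instance of the descent estimate for difference-of-convex algorithms [12]. Our contribution is its application to the theorem of [8]. No result from these works is used in the proof.

Section 2 fixes the notation and reviews ER together with the projection argument. The results are stated in Section 3 and proved in Section 4, and Section 5 concludes.

## 2 Notation and Preliminaries

### 2.1 Definitions

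For $u,v\in\mathbb C^m$ we use the real inner product and the Euclidean norm

$$\langle u,v\rangle:=\operatorname{Re}\sum_{k=1}^m\bar u_kv_k,\qquad \|u\|_2^2=\langle u,u\rangle .$$

The vector $|u|$ has entries $|u_k|$, and $y\ge0$ means that all entries of $y$ are nonnegative. For $\alpha\in\mathbb C\setminus\{0\}$ we put $\operatorname{sgn}\alpha:=\alpha/|\alpha|$. As in [8], we set $\operatorname{sgn}0:=0$.

The conjugate transpose, image and spectral norm of $A$ are denoted by $A^*$, $\operatorname{im}(A)$ and $\|A\|$. If $A$ is injective, its pseudoinverse is $A^\dagger=(A^*A)^{-1}A^*$, and its smallest singular value is

$$\sigma_d(A)=\min_{\|z\|_2=1}\|Az\|_2>0. \tag{3}$$

### 2.2 Phase retrieval

We assume that the measured amplitudes satisfy $y\ge0$, and place no other restriction on the noise. This condition is not written in [8, Theorem 3], but its proof uses it in equation (13) of that paper, where $y_k$ is replaced by $\sqrt{y_k^2}$. Example 3 below shows that the theorem is false without it.

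### 2.3 Error Reduction

Starting from $z^0\in\mathbb C^d$, ER attaches the current phases to the measured amplitudes and solves a least squares problem:

$$p^t_k:=y_k\operatorname{sgn}\big((Az^t)_k\big),\qquad z^{t+1}:=A^\dagger p^t,\qquad t\ge0. \tag{ER}$$

Multiplying the update by $A^*A$ gives the normal equations

$$A^*Az^{t+1}=A^*p^t. \tag{4}$$

For comparison only, we recall the projection argument. Let $\mathcal M:=\{w\in\mathbb C^m:|w|=y\}$, $u:=Az^t$ and $v:=Az^{t+1}$. In [6, 7] the convention is $\operatorname{sgn}0=1$. One first proves that $\mathcal L_2(z)$ is the squared distance from $Az$ to $\mathcal M$, and that $p^t$ is a point of $\mathcal M$ nearest to $u$ [7, Proposition II.1]. These facts and the Pythagorean theorem give

$$\mathcal L_2(z^{t+1})\le\|v-p^t\|_2^2=\|u-p^t\|_2^2-\|v-u\|_2^2=\mathcal L_2(z^t)-\|v-u\|_2^2. \tag{5}$$

For $A^*A=I$, the resulting inequality appears earlier in [6, (4.9)].

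With $\operatorname{sgn}0=0$, the vector $p^t$ need not belong to $\mathcal M$, and both outer steps of (5) can fail. For $A=y=1$ and $z^t=0$, the chain would read $1\le0=0=1$. It can be repaired by adding $\sum_{k:\,u_k=0}y_k^2$ to the two middle expressions and checking the vanishing and nonvanishing coordinates separately. Our proof avoids this because it only requires $|p^t_k|\le y_k$.

## 3 Results

The theorem rests on the following estimate for a single step. It is equivalent to inequality (15) in [8], which is where the smoothing and the Hessian bound are used in that paper.

**Lemma 1** *Let $A$ be injective and $y\ge0$. Then the iterates of ER satisfy*

$$\mathcal L_2(z^t)-\mathcal L_2(z^{t+1})\ge\|A(z^{t+1}-z^t)\|_2^2,\qquad t\ge0.$$

Summing over $t$ gives the main result.

**Theorem 2** ([8, Theorem 3]) *Let $A\in\mathbb C^{m\times d}$ be injective and let the measurements* (1) *satisfy $y\ge0$. For every $z^0\in\mathbb C^d$, the iterates of ER satisfy*

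$$\mathcal L_2(z^t)\ge\mathcal L_2(z^{t+1})\quad\text{for all }t\ge0,$$

$$\|z^{t+1}-z^t\|_2\to0\quad\text{as }t\to\infty,$$

*and*

$$\min_{t=0,\dots,T-1}\|z^{t+1}-z^t\|_2^2\le\frac{\mathcal L_2(z^0)}{T\sigma_d^2(A)}\quad\text{for all }T\ge1.$$

The theorem concerns the loss and the step lengths. It does not assert that the sequence $z^t$ converges. Each of its three conclusions can fail for negative data.

**Example 3** Let $m=d=1$, $A=1$, $y=-1$ and $z^0=1/2$. Then $z^{t+1}=-\operatorname{sgn}z^t$, so $z^t=(-1)^t$ for $t\ge1$. The loss increases from $\mathcal L_2(z^0)=9/4$ to $\mathcal L_2(z^1)=4$. The squared step lengths are $9/4,4,4,\dots$. They do not tend to zero, and their minimum exceeds $9/(4T)$ for every $T\ge2$.

## 4 Proofs

### 4.1 Proof of Lemma 1

*Proof of Lemma 1* Write $u=Az^t$, $v=Az^{t+1}$ and $p=p^t$. By (4), we have $\langle p,w\rangle=\langle v,w\rangle$ for all $w\in\operatorname{im}(A)$. Since $\bar p_ku_k=y_k|u_k|$ and $|p_k|\le y_k$ for every $k$,

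$$\langle y,|u|\rangle=\langle p,u\rangle=\langle v,u\rangle\qquad\text{and}\qquad\langle y,|v|\rangle\ge\langle p,v\rangle=\|v\|_2^2 .$$

Expanding the squares in (2) and inserting these two relations, we get

$$\begin{aligned}
\mathcal L_2(z^t)-\mathcal L_2(z^{t+1})&=\|u\|_2^2-2\langle y,|u|\rangle+2\langle y,|v|\rangle-\|v\|_2^2\\
&\ge\|u\|_2^2-2\langle v,u\rangle+\|v\|_2^2=\|v-u\|_2^2. \qquad\square
\end{aligned}$$

### 4.2 Proof of Theorem 2

*Proof of Theorem 2* The first claim is immediate from Lemma 1. By (3) and Lemma 1, for every $T\ge1$,

$$\sigma_d^2(A)\sum_{t=0}^{T-1}\|z^{t+1}-z^t\|_2^2\le\mathcal L_2(z^0)-\mathcal L_2(z^T)\le\mathcal L_2(z^0).$$

Hence the squared step lengths are summable and tend to zero. The smallest of the first $T$ of them is at most their mean, which gives the last claim. $\square$

**Remark 4** The relations $\bar p_ku_k=y_k|u_k|$ and $|p_k|\le y_k$ remain true if $\operatorname{sgn}0$ is any number of modulus at most one, possibly depending on $k$ and $t$. The same proof therefore gives Lemma 1 and Theorem 2 for the convention of [6, 7] and for randomly chosen phases.

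**Remark 5** The same expansion replaces the Hessian estimate in the analysis of Amplitude Flow from [9], quoted as Theorem 1 in [8]. Let $A\ne0$ and $y\ge0$. With $u=Az^t$ and $p_k=y_k\operatorname{sgn}u_k$, this method takes the step

$$h=z^{t+1}-z^t=-\mu_tA^*(u-p),\qquad 0<\mu_t\le\|A\|^{-2}.$$

From $\langle y,|u|\rangle=\langle p,u\rangle$ and $\langle y,|u+Ah|\rangle\ge\langle p,u+Ah\rangle$ we obtain

$$\mathcal L_2(z^t)-\mathcal L_2(z^{t+1})\ge2\langle p-u,Ah\rangle-\|Ah\|_2^2=\frac2{\mu_t}\|h\|_2^2-\|Ah\|_2^2\ge\|A\|^2\|h\|_2^2 .$$

Summing as above yields the three conclusions of Theorem 2 for Amplitude Flow, with $\|A\|$ in place of $\sigma_d(A)$.

## 5 Conclusion

For an injective matrix and nonnegative data, the descent property of Error Reduction and the rate for its steps follow from testing the normal equations against two consecutive iterates. The only estimate in the descent step is $\operatorname{Re}(\bar p_kv_k)\le y_k|v_k|$. It holds whether or not the current coefficient vanishes, so the nondifferentiability of the loss never enters the argument.
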